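\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newlist{romanenum}{enumerate}{1}
\setlist[romanenum]{label=(\roman*).,leftmargin=*}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BIAS}{\mathrm{BIAS}}
\newcommand{\MAE}{\mathrm{MAE}}
\newcommand{\Gap}{\mathrm{GAP}}
\newcommand{\rlo}{\underline{r}}
\newcommand{\rhi}{\overline{r}}
\newcommand{\Dopt}{\mathcal{D}^*}
\newcommand{\Vopt}{\mathcal{V}^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{The Exact Range of Argmax Bias\\ and the Price of Independent Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing predicted class probabilities by the most likely class distorts group counts. Dong, Schein, Wang and Garg proved that, for a calibrated classifier, this \emph{argmax bias} is at most the mean absolute error $m$. They also showed that rules which label each point independently are in general inferior to joint optimization. We sharpen both results.

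First, for every number of classes $K$, every prior and every $m$, we give the exact interval of possible biases of each class. The interval also shows when calibration \emph{forces} a bias. Second, we measure what the best independent rule loses on $N$ data points when accuracy has weight $\gamma$ and distributional fidelity has weight $1-\gamma$. The worst-case loss is $(1-\gamma)\sqrt{2Km/(\pi N)}$, up to an additive $5(1-\gamma)K/N$, and we determine its order for all values of the parameters. For each fixed distribution we find the limit of $\sqrt N$ times the loss, without regularity assumptions. The limit is positive for every imperfect classifier when $\gamma<2/3$, and the constant $2/3$ cannot be raised.
\end{abstract}

\section{Introduction}

Audits and outreach campaigns often rely on imputed demographic labels. A model gives each person a vector of class probabilities, and a second step turns that vector into one label, usually the argmax. Dong, Schein, Wang and Garg \cite{dong} showed that this second step substantially undercounts voters of color in a commercial voter file, and they proposed choosing all labels jointly.

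Their analysis rests on two theorems. Their Theorem~1 computes the argmax bias of a calibrated classifier when the features are useless and when they are perfect. Between these extremes it gives
\begin{equation}\label{eq:old}
\BIAS(z)\le \MAE(q)\qquad\text{for every class } z,
\end{equation}
with equality for some distributions. Their Theorem~2 shows that an independent rule other than argmax cannot be Pareto optimal for accuracy and distributional fidelity.

Two questions remain. \emph{Which biases are possible in a given population?} The bound \eqref{eq:old} ignores the class frequencies, and as an upper bound it can never certify that bias is present. \emph{How much does joint optimization gain?} The proof in \cite{dong} improves an independent rule on an event whose probability is exponentially small in the number $N$ of data points. It leaves open whether the gain is ever large enough to matter.

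Theorem~\ref{thm:range} answers the first question with the exact set of possible biases of each class, given the prior and the error. For example, take the prior $(0.7,0.2,0.1)$ and $\MAE=0.42$. Then \eqref{eq:old} says that each bias is at most $0.42$. The exact ranges, to three decimals, are
\[
[0.058,\ 0.300],\qquad [-0.200,\ 0.042],\qquad [-0.100,\ 0.082].
\]
So \emph{every} calibrated classifier with this error overcounts the largest class.

Theorems~\ref{thm:worst} and~\ref{thm:limit} answer the second question. The former gives the worst-case gain with its sharp leading constant, and the latter gives the leading constant for each distribution. The results have three practical readings.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item The class frequencies and the error of a calibrated model can be enough to prove that its argmax labels are biased.
\item On a large population, a well-tuned independent rule is nearly as good as joint optimization.
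\item On small units such as precincts, or with many classes, the gain from joint optimization can be of the same order as the error of the model.
\end{enumerate}

\subsection{Methods summary}

We use the model of \cite{dong}. There are $K\ge2$ classes, $\Delta$ is the probability simplex on them, and $e_y$ is the vertex for class $y$. The pairs $(x_i,y_i)$, $1\le i\le N$, are independent draws from a distribution $F$. A classifier $q$ gives scores $Q_i=q(x_i)\in\Delta$, and a decision rule $D$ maps these scores to labels $\hat y_1,\dots,\hat y_N$.

\subsubsection{Decision desiderata}

\textbf{Accuracy} is the fraction of points with $\hat y_i=y_i$. The vector of class \textbf{biases} is
\[
\frac1N\sum_{i=1}^N\bigl(e_{\hat y_i}-\rho(Q_i)\bigr),
\]
and \textbf{fidelity} is minus its $\ell_1$ norm. The map $\rho$ sets the reference distribution. The choice $\rho(Q)=Q$ gives the \emph{aggregate posterior}, and the constant map $\rho\equiv p$ gives the \emph{prior} $p_y=\Pr(Y=y)$.

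\subsubsection{Overview of decision rules}

An \emph{independent} rule is a measurable map $d:\Delta\to\Delta$. It draws each $\hat y_i$ from $d(Q_i)$ with fresh randomness. Argmax, Thompson sampling ($d(Q)=Q$) and argmax with class-specific offsets are examples. A \emph{joint} rule may use all $N$ scores to choose each label.

\section{Theoretical characterization of bias and of the value of joint decisions}

We state the results here and prove them in Appendix~\ref{sec:proofs}.

\subsection{Formal definitions}

Let $Q=q(X)$ for $(X,Y)\sim F$. A subscript $y$ or $z$ denotes a coordinate, and a subscript $i$ or $j$ denotes a data point. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$.

The classifier is \textbf{calibrated} if $\Pr(Y=y\mid Q_y)=Q_y$ for every $y$. It is \textbf{Bayes optimal} if $Q_y=\Pr(Y=y\mid X)$. Its error is $\MAE(q)=\E[1-Q_Y]$. Calibration gives $\E Q=p$ and $\E[Q_y\one\{Y=y\}]=\E Q_y^2$. Writing $m=\MAE(q)$, we obtain
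\begin{equation}\label{eq:moments}
m=1-\E\|Q\|^2,\qquad V:=\E\|Q-p\|^2=1-\|p\|^2-m .
\end{equation}
Thus $0\le m\le 1-\|p\|^2$. The number $V$ is the improvement in error over always predicting the prior.

We write $\mathrm{ACC}$, $\mathrm{FID}$ and $\BIAS$ for expected accuracy, fidelity and bias. The symbol $\BIAS(z)$ always refers to argmax. For calibrated $q$, either reference and every $N$, it equals $\Pr(\hat y_1=z)-p_z$.

For $\gamma\in[0,1)$ put $\beta=1-\gamma$. The objective of \cite{dong} is
\[
O_N(D)=\gamma\,\mathrm{ACC}(D)+\beta\,\mathrm{FID}(D).
\]
Let $J_N$ be its supremum over all rules and $I_N$ its supremum over independent rules. In both cases the rule may be tuned to $F$, $N$ and $\gamma$. The \textbf{price of independence} is $\Gap_N=J_N-I_N$.

\subsection{Results: The exact range of argmax bias}

Fix a prior $p$ with positive entries, a class $z$ and an error $m$, and let $V$ be as in \eqref{eq:moments}. We define a floor and a cap for the share of points labeled $z$.

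\paragraph{The floor $\rlo$.} If $p_y\ge p_z$ for some $y\ne z$, put $\rlo=0$. Otherwise let $\ell$ be the least nonnegative number with
\begin{equation}\label{eq:level}
\sum_{y\ne z}(p_y-\ell)_+\,(p_z-p_y)\le V,
\end{equation}
and put
\[
T=\sum_{y\neq z}(p_y-\ell)_+,\qquad \rlo=\left(\frac{p_z-\ell-T}{p_z-\ell+T}\right)_+ .
\]

\paragraph{The cap $\rhi$.} Let $r_*=\sum_y\min\{p_y,p_z\}$. If $p_z=\max_y p_y$, put $\rhi=r_*=1$. Otherwise let $h>p_z$ be the unique solution of $\sum_y(p_y-h)_+=h-p_z$. For $r\in[0,r_*]$ define a vector $w=w(r)$ by
\[
w_z=\min\{rh,\,p_z\},\qquad w_y=\min\{w_z,\ p_y,\ rp_y+\theta\}\quad(y\ne z),
\]
where $\theta$ is the least nonnegative number for which the entries sum to $r$. Put
\[
\rhi=\max\bigl\{r\in[0,r_*]:\ \|w(r)-rp\|^2\le r(1-r)V\bigr\}.
\]
Lemma~\ref{lem:closest} shows that this is well defined. It also shows that, with $A=(h-p_z)^2+\sum_y(p_y-h)_+^2$, we have $\rhi=V/(V+A)$ whenever this ratio is less than $p_z/h$.

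\begin{theorem}\label{thm:range}
Fix a prior $p$ with positive entries, a class $z$, and $m\in[0,1-\|p\|^2]$. Let the reference be the aggregate posterior or the prior.
\begin{romanenum}
\item For every calibrated classifier with prior $p$ and error $m$, and every way of breaking ties,
\begin{equation}\label{eq:range}
\max\{-m,\ \rlo-p_z\}\ \le\ \BIAS(z)\ \le\ \min\{m,\ \rhi-p_z\}.
\end{equation}
Moreover, $\sum_y|\BIAS(y)|\le 2m$.
\item Every value in the interval \eqref{eq:range} is attained by a Bayes optimal classifier with prior $p$ and error exactly $m$. The upper endpoint is attained with ties broken in favor of $z$, the lower endpoint with ties broken against $z$, and the other values with random tie-breaking.
\end{romanenum}
\end{theorem}

At $V=0$ with a unique plurality class, and at $m=0$, the interval is a single point. These are the two extreme cases computed in \cite{dong}. In between, \eqref{eq:old} is attainable exactly when $p_z+m\le\rhi$. Overcounting of $z$ is unavoidable exactly when $\rlo>p_z$, and undercounting exactly when $\rhi<p_z$. By Part~(ii), no better bound in terms of $p$ and $m$ exists.

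For two classes with $\delta=p_1-p_2>0$, the share of points given the minority label ranges over
\[
\Bigl[(p_2-m)_+,\ \ \min\Bigl\{p_2+m,\ 2p_2,\ \frac{2V}{\delta^2+2V}\Bigr\}\Bigr].
\]
If $p_2=0.1$ and $m=0.16$, this share is at most $1/17$. The minority is then undercounted by more than $41\%$ of its size, however the calibrated model was built.

The proof identifies two obstructions. An accurate model cannot produce counts far from the prior. An uninformative model cannot move many scores out of the argmax region that contains the prior. We build distributions that meet each obstruction with equality, and we mix them to show that there is no third one.

\subsection{Results: The price of independent discretization}

As in Theorem~2 of \cite{dong}, we now take $q$ to be Bayes optimal. Let $\Gamma(N,K,m)$ be the supremum of $\Gap_N$ over all distributions on $K$ classes with $\MAE(q)\le m$, with the aggregate posterior as reference.

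\begin{theorem}\label{thm:worst}
Let $N,K\ge2$, $\gamma\in[0,1)$ and $0\le m\le 1-1/K$.
\begin{romanenum}
\item The leading term is given by
\[
\left|\Gamma(N,K,m)-\beta\sqrt{\frac{2Km}{\pi N}}\right|\le\frac{5\beta K}{N}.
\]
\item For an absolute constant $c_0>0$,
\[
c_0\,\beta\min\Bigl\{Nm^2,\ m,\ \sqrt{Km/N}\Bigr\}\le\Gamma(N,K,m)\le\beta\min\Bigl\{8Nm^2,\ 2m,\ \sqrt{Km/N}\Bigr\}.
\]
\end{romanenum}
\end{theorem}

So the error that limits argmax bias also determines the worst-case value of joint decisions. The reason is that a rule which is optimal for the population is at least as accurate as Thompson sampling, and this bounds the total variance of its rounding errors by $m$. The lower bounds use a distribution that \cite{dong} gave to show that \eqref{eq:old} is tight.

We next fix the distribution. For an independent rule $d$, draw $\hat Y$ from $d(Q)$ and let $\xi=e_{\hat Y}-\rho(Q)$. Put
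\[
a(d)=\E Q_{\hat Y},\qquad b(d)=\E\xi,\qquad \sigma_y(d)^2=\operatorname{Var}\xi_y,\qquad W(d)=\gamma a(d)-\beta\|b(d)\|_1 .
\]
Let $\Dopt$ be the set of maximizers of the population objective $W$. For a vector of class offsets $v\in B:=[-\beta,\beta]^K$, put
\[
\lambda_v(Q)=\max_y(\gamma Q_y-v_y)+v\cdot\rho(Q),\qquad \Lambda(v)=\E\lambda_v(Q).
\]
Let $\Vopt$ be the set of minimizers of $\Lambda$ on $B$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
\[
\psi(t)=2\beta\,\varphi\Bigl(\Phi^{-1}\Bigl(\frac{\beta+t}{2\beta}\Bigr)\Bigr)\quad(|t|<\beta),\qquad\psi(\pm\beta)=0 .
\]
The \emph{margin} of $Q$ is the difference between its two largest entries.

\begin{theorem}\label{thm:limit}
Let $q$ be Bayes optimal for any $F$ whose prior has positive entries. Let $\gamma\in[0,1)$, and let the reference be the aggregate posterior or the prior.
\begin{romanenum}
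\item As $N\to\infty$, $\sqrt N\,\Gap_N$ converges to
\[
\kappa=\min_{d\in\Dopt}\ \max_{v\in\Vopt}\ \sum_y\sigma_y(d)\,\psi(v_y)\ -\ \E\max_{v\in\Vopt}v\cdot Z .
\]
Here $Z$ is a centered Gaussian vector with the covariance of $\xi$ under a rule in $\Dopt$. The second term does not depend on which such rule is used.
\item If $\gamma<2/3$, then $\kappa\ge(1-\frac32\gamma)\sqrt{2/\pi}\,\MAE(q)$. For every $\gamma>2/3$ there is an $F$ with $\MAE(q)>0$ and $\Gap_N=0$ for all $N$.
\item Suppose that $b_0=\min_y|\BIAS(y)|>0$, that $\gamma>0$, and that the margin is at most $2\beta/\gamma$ with probability at most $b_0/2$. Then $\Gap_N\le2\beta K e^{-Nb_0^2/8}$ for all $N$.
\end{romanenum}
\end{theorem}

For $\gamma<2/3$, every imperfect classifier therefore has a price of exact order $N^{-1/2}$. This is far larger than the exponentially small improvement found in \cite{dong}. Part~(iii) shows that the price really is exponentially small for $\gamma$ near $1$, if ties have probability zero and argmax is biased on every class.\footnote{The example in Part~(ii) also shows that argmax itself can be optimal for some $\gamma<1$. The last sentence of Theorem~2(iii) of \cite{dong} needs this exception. The proof given there concerns rules that differ from argmax.}

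As an example, let $K=2$ and $\gamma>0$, and use the aggregate posterior. Suppose that the score $S$ of class~$1$ has a positive density on $[0,1]$. Let $\tau$ solve $\Pr(S>\tau)=p_1$, and let $\sigma^2=\operatorname{Var}(\one\{S>\tau\}-S)$. Then $\Lambda$ depends only on $v_1-v_2$. It is minimized when $v_1-v_2$ equals $\gamma(2\tau-1)$ clipped to $[-2\beta,2\beta]$. The Gaussian term vanishes and $\psi$ is even and concave, so
\[
\kappa=2\sigma\,\psi\bigl(\min\{\gamma|\tau-\tfrac12|,\ \beta\}\bigr).
\]
This is positive exactly when $\gamma<1/(1+|\tau-\frac12|)$.

\section{Discussion}

For a calibrated model, predictive error constrains argmax bias from both sides. A small error rules out a large bias, while a large error in an unbalanced population makes bias certain. Changing the discretization rule can remove this bias. An independent rule suffices to correct the systematic part. What joint optimization adds is the correction of sampling fluctuations, and Theorems~\ref{thm:worst} and~\ref{thm:limit} give the value of that correction.

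\paragraph{Limitations and extensions.} Theorem~\ref{thm:range} treats one class at a time and does not describe the joint range of all $K$ biases. With the aggregate posterior as reference, it also applies to uncalibrated scores after $p$ is replaced by $\E Q$ and $m$ by $1-\E\|Q\|^2$, since the proof uses only these moments. Our independent rules may depend on $F$. The lower bounds therefore cover independent rules learned from separate data, but the upper bounds omit the cost of learning. We have not optimized $c_0$, and we report no experiments.

\appendix

\section{Extended Related Work}

\subsection{Bias of discretized predictions}

The closest work is \cite{dong}, from which we take the model and both problems. The bias of counting hard labels is also studied in prevalence estimation \cite{forman}, and its effect on disparity estimates in \cite{chen,chasalow}. Patrone and Kearsley \cite{patrone} bound the variance of a corrected prevalence estimate through the confusion matrix.

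Viewing a Bayes optimal classifier as a distribution of posteriors with mean $p$ is the approach of Bayesian persuasion \cite{kamenica}. The binary bound $2p_2$ above is the one in the prosecutor example of that paper. Doval, Eilat, Liu and Zhou \cite{doval} characterize the action frequencies that are compatible with a prior under \emph{some} information structure, and matching the state is one of their examples. That characterization does not fix the predictive error. Our floor and cap are Chebyshev-type bounds on the simplex, and proving such bounds with quadratic functions is a classical method \cite{marshall,bertsimas}.

\emph{What this paper adds.} We solve the moment problem for argmax regions explicitly, for all $K$, $p$ and $m$. This includes the event that $z$ is not selected, which is not convex.

\subsection{Independent and joint allocation}

Population-optimal classifiers under constraints on label frequencies are studied in \cite{narasimhan}. The duality between $W$ and $\Lambda$ is standard in that setting. In resource allocation, static policies are known to lose order $\sqrt N$ in total \cite{gallego,arlotto}. Degeneracy is known to create a gap of the same order between the population and hindsight optima \cite{bumpensanti}. The function $\psi$ is the optimal newsvendor cost under normal demand. Our expansion of $J_N$ is an application of Shapiro's theorem \cite{shapiro}.

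\emph{What this paper adds.} These analogies suggest the exponent $1/2$. We determine the dependence on the error and the number of classes, the sharp constants, the expansion of the best independent value $I_N$ for arbitrary distributions, and the threshold $2/3$.

\section{Theoretical analysis}\label{sec:proofs}

Every law $\mu$ on $\Delta$ with mean $p$ is the score distribution of a Bayes optimal classifier with prior $p$. To see this, draw $Q$ from $\mu$, draw $Y$ from $Q$, and use $Q$ as the feature. We therefore specify examples by giving $\mu$.

\subsection{Proof of Theorem~\ref{thm:range}}

Let $P=\{w\in\mathbb R^K:\ 0\le w_y\le p_y\text{ and }w_y\le w_z\text{ for all }y\}$. The entries of a vector in $P$ sum to at most $r_*$.

\begin{lemma}\label{lem:closest}
Suppose $p_z<\max_yp_y$. For $r\in[0,r_*]$, the vector $w(r)$ is well defined, and it is the point closest to $rp$ among the vectors in $P$ with sum $r$. The set of $r$ in the definition of $\rhi$ is a closed interval $[0,\rhi]$. If $V/(V+A)<p_z/h$, then $\rhi=V/(V+A)$.
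\end{lemma}

\begin{proof}
Write $w=w(r)$ and $t=w_z$. If $rh\le p_z$, then $\theta=0$ gives $w_y=r\min\{h,p_y\}$ for $y\neq z$, and the entries sum to $r$ by the definition of $h$. If $rh>p_z$, the sum is at most $r$ at $\theta=0$ and equals $r_*$ for large $\theta$. So $\theta$ exists, and $w\in P$.

Let $w'\in P$ have sum $r$. It suffices to show that $(w-rp)\cdot(w'-w)\ge0$. For $y\ne z$ put $\nu_y=rp_y+\theta-w_y\ge0$ and $\alpha_y=r(p_y-h)_+$. Since $w$ and $w'$ have the same sum,
\begin{equation}\label{eq:vi}
(w-rp)\cdot(w'-w)=\sum_{y\ne z}\nu_y(w_y-w'_y)-(t-rp_z-\theta)(t-w'_z).
\end{equation}
If $\alpha_y>0$, then $rp_y>rh\ge t$, so $w_y=t$ and $\nu_y\ge\alpha_y$. Also $\sum_{y\ne z}\alpha_y=r(h-p_z)\ge t-rp_z$.

If $rh\le p_z$, then $\theta=0$, $\nu=\alpha$ and $\sum\alpha_y=t-rp_z$. So \eqref{eq:vi} equals $\sum\alpha_y(w'_z-w'_y)\ge0$.

If $rh>p_z$, then $t=p_z\ge w'_z$. Whenever $\nu_y>0$, we have $w_y=\min\{p_z,p_y\}\ge w'_y$. Hence $\nu_y(w_y-w_y')\ge\alpha_y(t-w'_z)$ for each $y\neq z$, and \eqref{eq:vi} is again nonnegative.

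It follows that the set defining $\rhi$ is the image under $w\mapsto|w|:=\sum_yw_y$ of
\[
\bigl\{w\in P:\ \|w-|w|p\|^2\le|w|(1-|w|)V\bigr\}.
\]
This set is compact and convex and contains $0$, so its image is an interval $[0,\rhi]$. Finally, $\|w(r)-rp\|^2=r^2A$ for $r\le p_z/h$, which gives the last claim.
\end{proof}

\pfstep{Proof for Part (i).} Let $\hat Y$ be the argmax label and $r=\Pr(\hat Y=z)$. Since $\|Q\|^2\le\max_yQ_y$,
\begin{equation}\label{eq:l1}
\sum_y|\BIAS(y)|\le\E\|e_{\hat Y}-Q\|_1=2\,\E\bigl[1-\max_yQ_y\bigr]\le2m .
\end{equation}
The biases sum to zero, so $|\BIAS(z)|\le m$.

\emph{The cap.} We may assume $p_z<\max_y p_y$. The vector $w'=\E[Q\one\{\hat Y=z\}]$ lies in $P$ and has sum $r$. The entries of $w'-rp$ are the covariances of $Q_y$ with $\one\{\hat Y=z\}$. Cauchy--Schwarz gives $\|w'-rp\|^2\le r(1-r)V$. By Lemma~\ref{lem:closest}, $r\le\rhi$.

\emph{The floor.} We may assume that $z$ is the unique plurality class. If $\hat Y\ne z$ then $Q_z\le\frac12$. So $p_z\le r+(1-r)/2$, which gives
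\begin{equation}\label{eq:half}
r\ge(2p_z-1)_+ .
\end{equation}
If $\ell=0$, then $T=1-p_z$ and the right side is $\rlo$. If $\ell>0$, then \eqref{eq:level} is an equality. Define $c\in\Delta$ and $g>0$ by
\begin{equation}\label{eq:center}
c_z=p_z+T,\qquad c_y=\min\{p_y,\ell\}\quad(y\ne z),\qquad g=p_z+T-\ell .
\end{equation}
We have $\|p-c\|^2=T^2+\sum_{y\ne z}(p_y-\ell)_+^2$, and therefore
\begin{equation}\label{eq:identity}
Tg-\|p-c\|^2=\sum_{y\ne z}(p_y-\ell)_+(p_z-p_y).
\end{equation}
If $\hat Y=y\ne z$, then $Q_z\le Q_y$ while $c_z-c_y\ge g$, so $\|Q-c\|^2\ge g^2/2$. Hence
\[
(1-r)g^2/2\le\E\|Q-c\|^2=V+\|p-c\|^2=Tg .
\]
Thus $r\ge(1-2T/g)_+=\rlo$.

\pfstep{Proof for Part (ii).} All laws below have mean $p$. For a law $\mu$, let $r^+(\mu)$ be the probability that $Q_z$ is a largest entry, and $r^-(\mu)$ the probability that it is the only largest entry. These are the shares of $z$ when ties are broken for and against it. They and the error are linear in $\mu$. The perfect classifier $\mu_0$, which puts mass $p_y$ on $e_y$, has $r^\pm=p_z$ and error $0$.

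Put $r_U=\min\{p_z+m,\rhi\}$ and $r_L=\max\{p_z-m,\rlo\}$. To attain $r_U$, it suffices to find two laws with $r^+\ge r_U$, one with error at most $m$ and one with error at least $m$. A mixture of the two has error exactly $m$, and it has $r^+=r_U$ by Part~(i). The same reasoning applies to $r_L$, with the condition $r^-\le r_L$. By \eqref{eq:moments}, error at least $m$ means $\E\|Q-p\|^2\le V$.

\emph{Step 1: upper endpoint, small error.} For $u\in(0,p_z)$ let $S_u=\{y:p_y>u\}$, which contains $z$. Put mass $|S_u|\,du$ on the uniform vector on $S_u$, and mass $(p_y-p_z)_+$ on each $e_y$. This law has mean $p$. It has $r^+=\int_0^{p_z}|S_u|\,du=r_*$ and error $\int_0^{p_z}(|S_u|-1)\,du=r_*-p_z$. Since $r_U\le r_*$, a mixture with $\mu_0$ has $r^+=\max\{r_U,p_z\}$ and error $(r_U-p_z)_+\le m$.

\emph{Step 2: upper endpoint, large error.} If $p_z=\max_yp_y$ or $\rhi=0$, use the point mass at $p$. Otherwise let $r=\rhi\in(0,1)$ and $w=w(r)$. Put mass $r$ on $w/r$ and mass $1-r$ on $(p-w)/(1-r)$. Since $w\in P$, both points lie in $\Delta$ and $r^+\ge\rhi$. Moreover $\E\|Q-p\|^2=\|w-rp\|^2/(r(1-r))\le V$.

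\emph{Step 3: lower endpoint, large error.} If $z$ is not the unique plurality class, the point mass at $p$ has $r^-=0$. Otherwise start from the level $\ell$ in \eqref{eq:level}. If $T>p_z-\ell$, increase $\ell$, updating $T$, until $T=p_z-\ell$. This happens before $\ell$ reaches $\max_{y\ne z}p_y$, and \eqref{eq:level} remains true. In either case define $c$ and $g$ by \eqref{eq:center}. Then $1-2T/g=\rlo$.

Put mass $1-2T/g$ on $c$. For each $y\ne z$ with $p_y>\ell$, put mass $2(p_y-\ell)/g$ on $c+\frac g2(e_y-e_z)$. This point lies in $\Delta$, and its entries $y$ and $z$ both equal $\ell+g/2$. So $r^-\le\rlo$. The mean is $c+\sum_{y\neq z}(p_y-\ell)_+(e_y-e_z)=p$. Finally, $\E\|Q-p\|^2=Tg-\|p-c\|^2\le V$, because \eqref{eq:identity} holds at every level.

\emph{Step 4: lower endpoint, small error.} Let $s=\min\{p_z,1-p_z\}$. For each $y\neq z$ put mass $2sp_y/(1-p_z)$ on $(e_y+e_z)/2$. Put the remaining mass on the vertices so that the mean is $p$. This law has error $s$ and $r^-=p_z-s=(2p_z-1)_+$. Step~3 and \eqref{eq:half} show that $r_L\ge\rlo\ge(2p_z-1)_+$. So a mixture with $\mu_0$ has $r^-=\min\{r_L,p_z\}$ and error $(p_z-r_L)_+\le m$.

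\emph{Step 5: intermediate values.} Let $\mu_U$ and $\mu_L$ attain the endpoints, and let $\alpha\in[0,1]$. The law $\alpha\mu_U+(1-\alpha)\mu_L$ has error $m$ and satisfies $r^-\le\alpha r_U+(1-\alpha)r_L\le r^+$. Breaking ties in favor of $z$ with a suitable probability gives exactly this share. \qed

\subsection{Preliminaries for Theorems~\ref{thm:worst} and~\ref{thm:limit}}

Let $\zeta$ be a standard normal variable. We use the minimax theorem for continuous concave--convex functions on compact convex sets \cite{sion}, and the following two results.

\begin{fact}[Goldstein \cite{goldstein}]\label{fact:clt}
Let $X_1,\dots,X_N$ be independent and centered, with $s^2=\sum_i\E X_i^2>0$. The Wasserstein-$1$ distance between $s^{-1}\sum_iX_i$ and $\zeta$ is at most $s^{-3}\sum_i\E|X_i|^3$.
\end{fact}

\begin{fact}[Shapiro \cite{shapiro}]\label{fact:saa}
Let $B\subset\mathbb R^K$ be compact. Let $\lambda_v(Q)$ be bounded, measurable in $Q$, and Lipschitz in $v\in B$ uniformly in $Q$. Let $\Lambda(v)$ be its mean and $\Lambda_N(v)$ its average over $N$ independent copies of $Q$. Then $\sqrt N(\min_B\Lambda_N-\min_B\Lambda)$ converges in distribution to the minimum of $G(v)$ over the minimizers of $\Lambda$. Here $G$ is the continuous centered Gaussian process with the covariance of $(\lambda_v(Q))_{v\in B}$.
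\end{fact}

\pfstep{Normal approximation.} Since $q$ is Bayes optimal, the label $\hat y_i$ is correct with conditional probability $Q_i\cdot e_{\hat y_i}$. Let $\bar\xi$ be the average of $N$ independent copies of $\xi$. An independent rule then has value $O_N(d)=\gamma a(d)-\beta\sum_y\E|\bar\xi_y|$, which is at most $W(d)$. Since $|\xi_y-b_y|\le2$, Fact~\ref{fact:clt} gives, for every $d$ and $y$,
\begin{equation}\label{eq:normal}
\Bigl|\E|\bar\xi_y|-\E\bigl|b_y+\sigma_y\zeta/\sqrt N\bigr|\Bigr|\le 2/N .
\end{equation}

\pfstep{Duality.} The independent rules form a convex, weakly compact subset of the space of square-integrable vector functions of $Q$. The maps $a$ and $b$ are affine and weakly continuous. Each $\sigma_y$ is weakly continuous as well, because
\begin{equation}\label{eq:var}
\sigma_y(d)^2=\E\bigl[d_y(Q)(1-2\rho_y(Q))+\rho_y(Q)^2\bigr]-b_y(d)^2 .
\end{equation}
Let $L(d,v)=\gamma a(d)-v\cdot b(d)$. Then $W(d)=\min_{v\in B}L(d,v)$ and $\Lambda(v)=\max_dL(d,v)$. By the minimax theorem, $W^*:=\max W=\min\Lambda$. The sets $\Dopt$ and $\Vopt$ are nonempty, compact and convex. For $d\in\Dopt$ and $v\in\Vopt$ we have $W(d)=L(d,v)=\Lambda(v)$, which means
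\begin{equation}\label{eq:cs}
v\cdot b(d)=\beta\|b(d)\|_1,\qquad \hat Y\in\arg\max_y(\gamma Q_y-v_y)\ \text{ almost surely}.
\end{equation}
For every $v\in B$, the conditional objective of any labeling of a dataset is at most $\Lambda_N(v)=\frac1N\sum_i\lambda_v(Q_i)$. Hence $J_N\le W^*$, and for $d\in\Dopt$,
\begin{equation}\label{eq:gapupper}
\Gap_N\le W(d)-O_N(d)=\beta\sum_y\bigl(\E|\bar\xi_y|-|b_y|\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:worst}}

\pfstep{Proof for Part (i).} \emph{Upper bound.} All our upper bounds increase with $m$, so we may suppose that $\MAE(q)=m$. Thompson sampling has $b=0$ and $a=1-m$. If $\gamma>0$, every $d\in\Dopt$ therefore has $a(d)\ge1-m$. If $\gamma=0$, take $d\in\Dopt$ to be Thompson sampling. In both cases
\[
\sum_y\sigma_y(d)^2\le\E\|e_{\hat Y}-Q\|^2=1-2a(d)+(1-m)\le m ,
\]
so $\sum_y\sigma_y(d)\le\sqrt{Km}$. Each summand in \eqref{eq:gapupper} is at most $\sigma_y/\sqrt N$. By \eqref{eq:normal}, it is also at most $\sigma_y\sqrt{2/(\pi N)}+2/N$. Thus
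\begin{equation}\label{eq:upper}
\Gap_N\le\beta\min\Bigl\{\sqrt{\frac{Km}N},\ \sqrt{\frac{2Km}{\pi N}}+\frac{2K}N\Bigr\}.
\end{equation}

\emph{Lower bound.} Let $2\le k\le K$ and $0<m\le1-1/k$. Under the law $\mu_k$, the score $Q$ is the uniform vector on $\{1,\dots,k\}$ with probability $m/(1-1/k)$, and it is $e_1$ otherwise. The error is $m$. Consider the joint rule that gives label $1$ to the points with score $e_1$ and spreads the other points as evenly as possible over $\{1,\dots,k\}$. It has maximal accuracy and fidelity at least $-k/N$.

Now take any independent rule and any $y\le k$. We claim that
\[
\xi_y^2\ge\Bigl(1-\frac2k\Bigr)\xi_y+\frac1k\Bigl(1-\frac1k\Bigr)\one\{Q\ne e_1\}.
\]
If $Q\ne e_1$, then $\xi_y\in\{-1/k,1-1/k\}$ and equality holds. If $Q=e_1$, then $\xi_y^2=|\xi_y|$ and the inequality holds. Taking expectations gives $\sigma_y^2\ge m/k-2|b_y|$.

Put $s=\sqrt{m/k}$. If $|b_y|\ge s/\sqrt N$, then $\E|\bar\xi_y|\ge s/\sqrt N$. Otherwise $\sigma_y^2\ge s(s-2/\sqrt N)$, so $\sigma_y\ge s-2/\sqrt N$. In this case we use \eqref{eq:normal} and the inequality $\E|u+\zeta|\ge\E|\zeta|$. In both cases
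\[
\E|\bar\xi_y|\ge s\sqrt{\frac2{\pi N}}-\frac4N .
\]
Summing over $y\le k$ and comparing with the joint rule, we find that under $\mu_k$
\begin{equation}\label{eq:lower}
\Gap_N\ge\beta\Bigl(\sqrt{\frac{2km}{\pi N}}-\frac{5k}N\Bigr).
\end{equation}
Taking $k=K$ proves Part~(i); the case $m=0$ is immediate from \eqref{eq:upper}.

\pfstep{Proof for Part (ii).} \emph{Upper bounds.} One of the three bounds is in \eqref{eq:upper}. Argmax has maximal accuracy, and its expected fidelity is at least $-2m$ by \eqref{eq:l1}. So $\Gap_N\le2\beta m$.

For the last bound let $\epsilon_i$ be one minus the largest entry of $Q_i$. Let $S=\sum_i\epsilon_i$, and let $j$ maximize $\epsilon_j$. The vector of argmax counts is within $\ell_1$ distance $2S$ of $\sum_iQ_i$. Distinct count vectors are at distance at least $2$. So if $S\le\frac12$, argmax has the best possible fidelity.

For any $S$, an integer vector with sum $1$ has an entry that is at least $1$, so its $\ell_1$ distance from $Q_j$ is at least $2\epsilon_j$. Replacing each $Q_i$, $i\ne j$, by its argmax vertex shows that every count vector is at distance at least $2\epsilon_j-2(S-\epsilon_j)$ from $\sum_iQ_i$. Hence no labeling improves on the distance achieved by argmax by more than
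\[
4(S-\epsilon_j)\one\{S>\tfrac12\}\le8S(S-\epsilon_j)\le8\sum_i\epsilon_i(S-\epsilon_i).
\]
The $\epsilon_i$ are independent with mean at most $m$, so the right side has mean at most $8N^2m^2$. Dividing by $N$ gives $\Gap_N\le8\beta Nm^2$.

\emph{Lower bound.} Replacing $m$ by $\min\{m,\frac14\}$ changes the claimed order by a factor of at most $16$. So assume $0<m\le\frac14$.

If $Nm\ge400$, use \eqref{eq:lower} with $k=\min\{K,\lfloor Nm/200\rfloor\}$. This gives
\[
\Gap_N\ge0.4\,\beta\sqrt{km/N}\ge0.02\,\beta\min\{\sqrt{Km/N},\,m\}.
\]

If $Nm<400$, use $\mu_2$ and let $M$ be the number of points with $Q_i\ne e_1$. The joint rule above now maximizes both conditional accuracy and fidelity on every dataset. Its fidelity is $0$ when $M$ is even. Let $\alpha$ be the probability that a given independent rule assigns label $1$ to the score $e_1$.
\begin{itemize}
\item Suppose $\alpha^N\le\frac12$. Given $M=0$, the fidelity is at most $-2/N$ with probability at least $\frac12$.
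\item Suppose $\alpha^N>\frac12$. Given $M=2$, all points with score $e_1$ get label $1$ with probability at least $\frac12$. Independently, the other two points fail to get one label $1$ and one label $2$ with probability at least $\frac12$. When both events occur, the fidelity is at most $-2/N$.
\end{itemize}
Since $M$ is binomial with parameters $N$ and $2m$, and $1-2m\ge e^{-4m}$,
\[
\Gap_N\ge\frac\beta N\min\bigl\{\Pr(M=0),\tfrac12\Pr(M=2)\bigr\}\ge\frac\beta N\,e^{-4Nm}\min\bigl\{1,\tfrac12N^2m^2\bigr\}.
\]
As $Nm<400$, this is at least an absolute constant times $\beta Nm^2$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

We first record that, for $|t|\le\beta$,
\begin{equation}\label{eq:psi}
\psi(t)=\max\bigl\{\E[U\zeta]:\ U\text{ a random variable with }|U|\le\beta,\ \E U=t\bigr\}.
\end{equation}
This is clear for $t=\pm\beta$. Otherwise choose $u$ with $\beta(2\Phi(u)-1)=t$. The variable $U=\beta\operatorname{sign}(\zeta+u)$ has mean $t$ and maximizes $\E[U(\zeta+u)]$, and it has $\E[U\zeta]=2\beta\varphi(u)$. This proves \eqref{eq:psi}. It follows that the continuous function $\psi$ is concave, that $0\le\psi\le1$, and that
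\begin{equation}\label{eq:conj}
\beta\,\E|x+s\zeta|=\max_{|t|\le\beta}\{tx+s\psi(t)\}\qquad(x\in\mathbb R,\ s\ge0).
\end{equation}

\pfstep{Proof for Part (i).} Write
\[
H(d,v)=\sum_y\sigma_y(d)\psi(v_y),\qquad H(d)=\max_{v\in\Vopt}H(d,v).
\]
The function $H(d)$ is weakly continuous, so some $d^*$ minimizes it over $\Dopt$. We show that
\begin{equation}\label{eq:two}
\sqrt N(W^*-I_N)\to H(d^*),\qquad\sqrt N(W^*-J_N)\to\E\max_{v\in\Vopt}v\cdot Z .
\end{equation}
Subtracting the second limit from the first gives the result. By \eqref{eq:normal} and \eqref{eq:conj}, every independent rule satisfies
\begin{equation}\label{eq:smooth}
\Bigl|O_N(d)-\min_{v\in B}\bigl\{L(d,v)-N^{-1/2}H(d,v)\bigr\}\Bigr|\le2K/N .
\end{equation}

\emph{Step 1: a good independent rule exists.} Fix $\epsilon\in(0,1)$ and consider the rules $d=(1-\epsilon)d^*+\epsilon d'$, with $d'$ arbitrary. By \eqref{eq:var}, $|\sigma_y(d)^2-\sigma_y(d^*)^2|\le3\epsilon$. Hence $H(d,v)\le H(d^*,v)+K\sqrt{3\epsilon}$. The function
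\[
(1-\epsilon)L(d^*,v)+\epsilon L(d',v)-N^{-1/2}H(d^*,v)
\]
is affine in $d'$ and convex in $v$, so we may exchange $\max_{d'}$ and $\min_v$. We have $L(d^*,v)\ge W^*$ and $\max_{d'}L(d',v)=\Lambda(v)$. Then \eqref{eq:smooth} yields
\[
\sqrt N(W^*-I_N)\le\max_{v\in B}\Bigl\{H(d^*,v)-\epsilon\sqrt N\bigl(\Lambda(v)-W^*\bigr)\Bigr\}+K\sqrt{3\epsilon}+\frac{2K}{\sqrt N}.
\]
The continuous function $\Lambda-W^*$ is nonnegative and vanishes exactly on $\Vopt$. By compactness of $B$, the maximum tends to $H(d^*)$ as $N\to\infty$. Letting $\epsilon\to0$ afterwards gives $\limsup\sqrt N(W^*-I_N)\le H(d^*)$. In particular, $I_N\to W^*$.

\emph{Step 2: no independent rule does better.} Choose $d_N$ with $O_N(d_N)\ge I_N-1/N$. For $v\in\Vopt$ we have $L(d_N,v)\le\Lambda(v)=W^*$. So \eqref{eq:smooth} gives
\[
\sqrt N(W^*-I_N)\ge H(d_N)-(2K+1)/\sqrt N .
\]
Since $W(d_N)\ge O_N(d_N)\to W^*$, every weak limit point of $(d_N)$ lies in $\Dopt$. Weak compactness and continuity give $\liminf H(d_N)\ge H(d^*)$. This proves the first limit in \eqref{eq:two}.

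\emph{Step 3: the joint optimum.} Fix a dataset and allow fractional labels in $\Delta$. By the minimax theorem, the optimal value is $\min_B\Lambda_N$. Take an optimal fractional labeling, with class totals $n_y$. The fractional labelings whose totals lie in $[\lfloor n_y\rfloor,\lceil n_y\rceil]$ form a transportation polytope, whose vertices are integral. Some vertex is at least as accurate as the given labeling, and its fidelity is lower by at most $K/N$. Therefore
\[
\bigl|J_N-\E\min_B\Lambda_N\bigr|\le K/N .
\]
By Fact~\ref{fact:saa}, $R_N=\sqrt N(\min_B\Lambda_N-W^*)$ converges in distribution to $\min_{\Vopt}G$. Changing one data point changes $R_N$ by $O(N^{-1/2})$, so $\operatorname{Var}R_N$ is bounded by the Efron--Stein inequality. A tight sequence with bounded variances has bounded second moments. Hence $\E R_N\to\E\min_{\Vopt}G$.

Take any $d\in\Dopt$ and draw $\hat Y$ from $d(Q)$. By \eqref{eq:cs}, each $v\in\Vopt$ satisfies $\lambda_v(Q)=\gamma Q_{\hat Y}-v\cdot\xi$ almost surely. So on $\Vopt$ the process $G$ has the law of $G_0-v\cdot Z$, where $(G_0,Z)$ is centered Gaussian with the covariance of $(\gamma Q_{\hat Y},\xi)$. Thus $\E\min_{\Vopt}G=-\E\max_{\Vopt}v\cdot Z$, for every choice of $d$. This proves the second limit.

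\pfstep{Proof for Part (ii).} Let $\gamma<2/3$, so that $\gamma<2\beta$. Use the rule $d^*$, and let $v\in\Vopt$. If class $y$ is assigned with positive probability, then \eqref{eq:cs} gives $v_y-v_{y'}\le\gamma$ for all $y'$.

Suppose $b(d^*)\ne0$. Then $b_y>0>b_{y'}$ for some $y$ and $y'$. Class $y$ is assigned with positive probability, and \eqref{eq:cs} forces $v_y=\beta$ and $v_{y'}=-\beta$. This contradicts $\gamma<2\beta$. So $b(d^*)=0$, and every class is assigned with positive probability. It follows that any two entries of any $v\in\Vopt$ differ by at most $\gamma$.

Adding a constant to all entries of $v$ changes neither $\Lambda(v)$ nor $v\cdot Z$, because the entries of $\rho$ sum to $1$ and those of $Z$ sum to $0$. So we can choose a measurable maximizer $v(Z)$ of $v\cdot Z$ over $\Vopt$ whose entries lie in $[-\gamma/2,\gamma/2]$. Its mean $\bar v$ lies in $\Vopt$ by convexity.

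Let $\eta=\beta-\gamma/2=1-\frac32\gamma$. The variable $U=v_y(Z)+\eta\operatorname{sign}(Z_y)$ has $|U|\le\beta$ and mean $\bar v_y$. By \eqref{eq:psi},
\[
\sigma_y\psi(\bar v_y)\ge\E[v_y(Z)Z_y]+\eta\sqrt{2/\pi}\,\sigma_y ,
\]
which is trivially true when $\sigma_y=0$. Summing over $y$ gives $\kappa\ge\eta\sqrt{2/\pi}\sum_y\sigma_y$. Since $b(d^*)=0$,
\[
\sum_y\sigma_y\ge\E\|\xi\|_1=2\,\E[1-\rho_{\hat Y}(Q)]\ge\E[1-\rho_{\hat Y}(Q)^2]\ge1-\E\|\rho(Q)\|^2\ge\MAE(q).
\]
The last step is \eqref{eq:moments}, for either reference. This proves the bound on $\kappa$.

Now let $\gamma>2/3$, so that $2\beta/\gamma<1$. Take any law on the interior of $\Delta$ under which the margin is always at least $2\beta/\gamma$. Its error is positive. Changing $n$ of the argmax labels lowers the accuracy term of the objective by at least $2\beta n/N$ and raises the fidelity term by at most $2\beta n/N$. So argmax is optimal on every dataset, and $\Gap_N=0$.

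\pfstep{Proof for Part (iii).} Let $d\in\Dopt$. By \eqref{eq:cs}, $d$ agrees with argmax almost surely on the event that the margin exceeds $2\beta/\gamma$. Hence $|b_y(d)|\ge b_0/2$ for every $y$. Since $|\bar\xi_y|\le1$, Hoeffding's inequality gives
\[
\E|\bar\xi_y|-|b_y|\le2\Pr(b_y\bar\xi_y<0)\le2e^{-Nb_y^2/2}\le2e^{-Nb_0^2/8}.
\]
Substituting into \eqref{eq:gapupper} completes the proof. \qed

\end{document}
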